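# On the Half-Life and the Error Exponent of Absorption Sets with Tree-Like Surroundings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The failure probability of an elementary absorption set under exact sum-product decoding is analyzed for the Gaussian channel above the density evolution threshold. The code is regular with variable degree $d_v$, and its graph is assumed tree-like outside the set. The exponent of the failure probability at iteration $I$ is shown to be of order $(d_v-1)^I$, whatever the gain of the set. The set only delays the decoder, by a time governed by the half-life of a random walk on it. For symmetric sets with $d_v\ge4$, the exponent is found exactly in the limit of high signal-to-noise ratio and many iterations. For the $(8,8)$ topology known from the IEEE 802.3an code it is about $0.0233\,m\,5^I$, where $m$ is the mean channel LLR, while the linear dynamic model gives the order $m(25/16)^I$. If messages are clipped at a level $\tau\gg m$ and $d_v$ is even, the set causes a floor of $e^{-\Theta(\tau)}$. Reed–Solomon-based codes with $d_v\ge7$ show that this last result needs the tree assumption.

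## I. Summary

Error floors of LDPC codes are commonly estimated with a linear model of the messages inside an absorption set. The model goes back to Sun [2]. Schlegel and Zhang [1] developed it into an accurate formula for the IEEE 802.3an code, and it was later used to quantify the benefit of more iterations and higher clipping levels [3], [4]. It describes a race. Erroneous messages in the set are multiplied in each iteration by the *gain* $\mu$, while the correcting messages from outside are multiplied by $\nu=d_v-1$.

The model rests on a premise stated in [1]: at each satisfied check, the weakest input comes from the set, so the check passes it on. But a set that grows more slowly than its surroundings can only win a long race by starting far ahead of them. Its messages are then the strongest inputs, and its own satisfied checks cut them down. We therefore ask how long an absorption set can remember an error, and what this implies for its failure probability.

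We answer this for elementary sets with tree-like surroundings, the setting in which density evolution describes the extrinsic messages exactly. The memory is the half-life of a non-backtracking walk on the set (Theorem 4). For symmetric sets we obtain the exact exponent at high signal-to-noise ratio (SNR) and large iteration count, and a noise pattern that attains it (Theorem 5). We then show that the floor decays exponentially in the clipping level (Theorem 6). When $\mu^2>\nu$, the linear model gives a different order of growth for both exponents. These results are asymptotic and do not conflict with the numerical agreement reported in [1], [3], [4].

Butler and Siegel [4] noted that the exact check function saturates, and judged its linearization adequate. Zhang and Siegel [5] used computation trees to show that suitably separated trapping sets are eventually corrected by an unsaturated decoder. Tomasoni *et al.* [6] studied saturation inside a set whose extrinsic messages are held at the clipping level. For cycle-free graphs, doubly exponential decay is proved in [7], and clipped density evolution is analyzed in [8]. Most likely failure patterns, or instantons, have been found numerically for specific codes [9]. To our knowledge, matching upper and lower bounds on the exponent of an absorption set under exact sum-product decoding were not known.

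## II. Background

The code is $(d_v,d_c)$-regular with $d_v,d_c\ge3$. Put
$$\nu=d_v-1,\qquad N_t=1+\nu+\dots+\nu^t,\qquad \ell=\ln d_c .$$
The all-zero codeword is sent, so the channel log-likelihood ratios (LLRs) $\lambda_v$ are independent Gaussians with mean $m$ and variance $2m$. We fix a value $m_0$ at which density evolution converges to zero error, and assume $m\ge m_0$. Positive constants $c,C$ depend only on $d_v,d_c,m_0$ and may change from line to line. A subscript $\mathcal A$ allows dependence on the set.

For variable nodes $v$ and checks $f$, the decoder starts from $x^0_{v\to f}=\lambda_v$ and computes
$$y^t_{f\to v}=\boxplus_{u\ne v}\,x^t_{u\to f},\qquad x^{t+1}_{v\to f}=\lambda_v+\sum_{f'\ne f}y^t_{f'\to v},\qquad L^t_v=\lambda_v+\sum_f y^t_{f\to v},$$
where $\boxplus_jx_j=2\tanh^{-1}\prod_j\tanh(x_j/2)$. Node $v$ is *in error* at iteration $t$ if $L^t_v\le0$. The *clipped* decoder also truncates every $y$ to $[-\tau,\tau]$. There is no clipping unless stated.

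Let $\mathrm{ms}(x)=\min_j|x_j|\prod_j\operatorname{sign}x_j$ be the min-sum rule. It is 1-Lipschitz in the maximum norm, and $\mathrm{ms}(x)\ge\min_jx_j$. For fewer than $d_c$ inputs,
$$|\boxplus x|\le\min_j|x_j|,\qquad |\boxplus x-\mathrm{ms}(x)|\le\ell,\qquad \sum_j|\partial_j\boxplus x|\le1. \tag{1}$$
The second bound follows by iterating $e^{-|x_1\boxplus x_2|}\le e^{-|x_1|}+e^{-|x_2|}$. For two inputs the last sum equals $(u_1+u_2)/(1+u_1u_2)$ with $u_j=\tanh(|x_j|/2)$, and the chain rule gives the general case.

**Definition 1.** An *elementary $(a,b)$ absorption set* $\mathcal A$ consists of $a$ variable nodes. Each neighboring check is joined to $\mathcal A$ twice (*satisfied*) or once (*unsatisfied*), there are $b$ unsatisfied checks, and every node has more satisfied than unsatisfied checks. We assume that $b\ge1$ and that $\mathcal A$ is connected through its satisfied checks. The set is *symmetric* if all nodes have the same numbers $r$ of satisfied and $k$ of unsatisfied checks. Its gain is then $\mu=r-1$, and $\nu=\mu+k$, $b=ak$.

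**Definition 2.** The surroundings of $\mathcal A$ are *tree-like* if $\mathcal A$ and its checks are completed to a regular graph by attaching disjoint infinite trees. External variable nodes on the checks of $\mathcal A$ have depth $0$, their children have depth $1$, and so on.

Except in Theorem 7, $\mathcal A$ is an elementary absorption set with tree-like surroundings. Statements about iteration $I$ apply equally to any finite code that has this structure to depth $I$. We write $P_{\rm AS}$ for the probability that all nodes of $\mathcal A$ are in error at iteration $I$.

For comparison, insert extrinsic means of order $m\nu^j$ into the error formula [1, eq. (3)]. If $\mu^2>\nu$, the decision variable has mean of order $m(\nu/\mu)^I$ and variance of order $m$. The linear model therefore predicts
$$-\ln P_{\rm AS}\asymp m(\nu/\mu)^{2I}. \tag{2}$$
If the extrinsic means stop at $\tau\gg m$, it predicts for large $I$
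$$-\ln P_{\rm AS}\asymp m(\tau/m)^{2-2\ln\mu/\ln\nu}. \tag{3}$$

## III. Extrinsic Messages on the Gaussian Channel

For a check $f$ of $\mathcal A$, let $Z^t_f$ be the $\boxplus$-sum of its external inputs. The processes $(Z^t_f)_{t\ge0}$ are independent for different $f$. An unsatisfied check sends $Z^t_f$ into the set. A satisfied check joining $u$ and $v$ sends $x^t_{u\to f}\boxplus Z^t_f$ to $v$. In both cases
$$|y^t_{f\to v}|\le|Z^t_f|. \tag{4}$$
This is the constraint that the linear model omits.

In the next two lemmas, $Z^t$ is either $Z^t_f$ or the message traveling towards $\mathcal A$ on a fixed tree edge.

**Lemma 1.** *Let the channel values have variance $2m$ and arbitrary means. For a finite sum $F=\sum_tw_tZ^t$ with $w_t\ge0$, and any real $s$,*
$$\mathbb E\,e^{s(F-\mathbb EF)}\le\exp\Big(ms^2\sum_{t,t'}w_tw_{t'}N_{\min(t,t')}\Big).$$
*In particular, $\operatorname{Var}Z^t\le2mN_t$ and $\Pr(|Z^t-\mathbb EZ^t|>u)\le2e^{-u^2/(4mN_t)}$.*

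**Lemma 2.** *(i) For arbitrary means, $|\mathbb EZ^t-\bar Z^t|\le C\sqrt m\,\nu^t$, where $\bar Z^t$ is the min-sum message computed from the means.*

*(ii) When all means equal $m$, there is a number $\kappa=\kappa(m)\in[cm,Cm]$ such that $|\mathbb EZ^t-\kappa\nu^t|\le Cm\nu^{t/2}$.*

*Proof:* See Appendix A. ∎

**Definition 3.** Let $0<\eta<1$. The channel values are *$(t_0,\eta)$-typical* if two conditions hold:

- For all $t\ge t_0$, every $Z^t_f$ and every external input to a check of $\mathcal A$ lies within $\eta\kappa\nu^t$ of $\kappa\nu^t$.
- The numbers $\ell$ and $|\lambda_v|$, $v\in\mathcal A$, are at most $\eta\kappa\nu^{t_0}$.

Lemmas 1 and 2 and a union bound give
$$\Pr(\text{not }(t_0,\eta)\text{-typical})\le\exp(-c\eta^2m\nu^{t_0}) \tag{5}$$
once $t_0$ exceeds a bound that depends on $\mathcal A$ and $\eta$ but not on $m$.

Lower bounds on probabilities come from shifting finitely many means by a vector $h$. The shifted law $\Pr'$ has divergence $\|h\|^2/(4m)$ from $\Pr$. By the data processing inequality, every event $E$ satisfies
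$$-\ln\Pr(E)\le\frac{\|h\|^2/(4m)+\ln2}{\Pr'(E)}. \tag{6}$$

We shift along *deviation trees*, in the sense of Wiberg [10]. To form one, select one external node on an unsatisfied check. Then, recursively, select one child on each of the $\nu$ other checks of every selected node. The tree has $\nu^j$ nodes at depth $j$. We fix one such tree for each unsatisfied check.

## IV. Dynamics of the Set

### A. The Half-Life

**Definition 4.** A walk starts at $v\in\mathcal A$ and picks one of its $d_v$ checks uniformly. It stops if the check is unsatisfied. Otherwise it crosses to the other node of $\mathcal A$ on that check, picks one of the $\nu$ remaining checks of that node uniformly, and continues. Let $p_v(n)$ be the probability that the first $n$ checks picked are satisfied. Let $p_{f,v}(n)$ be this probability given that the first check is $f$. The *half-life* at $v$ is the least $n$ with $p_v(n)<1/2$.

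All these probabilities tend to zero. Indeed, a recurrent class of the walk would visit a set of nodes that has no unsatisfied check and contains all its own neighbors. This is impossible, since $\mathcal A$ is connected and $b\ge1$.

**Lemma 3.** *If the channel values are $(t_0,\eta)$-typical, then for $v\in\mathcal A$ and $n\ge0$,*
$$\frac{y^{t_0+n}_{f\to v}}{\kappa\nu^{t_0+n}}\ge1-2p_{f,v}(n)-3\eta,\qquad \frac{L_v^{t_0+n}}{d_v\kappa\nu^{t_0+n}}\ge1-2p_v(n)-4\eta .$$

*Proof:* We prove the first bound by induction, with $3\eta$ replaced by $\eta+2\eta\sum_{j=1}^n\nu^{-j}$. For $n=0$ it follows from (4). For $n\ge1$ and $f$ unsatisfied it follows from typicality.

Let $f$ be satisfied, with second node $u$. Then $p_{f,v}(n)$ is the average of $p_{f',u}(n-1)$ over $f'\ne f$. The normalized message $x_{u\to f}$ is the average of the corresponding normalized messages of the previous iteration, up to an error $\eta\nu^{-n}$ from $\lambda_u$. Now use $y_{f\to v}\ge\min(x_{u\to f},Z_f)-\ell$, in which $\ell$ costs another $\eta\nu^{-n}$.

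Summing over $f$ and adding $\lambda_v$ gives the second bound. ∎

The lemma assumes nothing about the messages before $t_0$. However strongly the set was in error, it recovers in about one half-life. The next theorem shows that this delay is also attained.

**Theorem 4.** *Fix $n\ge0$ and $0<\varepsilon\le1/2$. The following hold for all $m\ge m_0$ and $I\ge I_0(\mathcal A,n,\varepsilon)$.*

*(i) If $p_v(n)\le\frac12-\varepsilon$, then $\Pr(L^I_v\le0)\le\exp(-c\varepsilon^2m\nu^{I-n})$.*

*(ii) With probability at least $\exp(-Cbm\nu^{I-n})$, all nodes with $p_v(n)\ge\frac12+\varepsilon$ are in error at iteration $I$.*

*In particular, $c_{\mathcal A}m\nu^I\le-\ln P_{\rm AS}\le C_{\mathcal A}m\nu^I$ for large $I$.*

*Proof:* See Appendix B. ∎

For a uniformly random starting node, the $j$th check picked equals any given unsatisfied check with probability at most $1/(ad_v)$. Hence some node has $p_v(n)\ge3/4$ at $n=\lfloor ad_v/(4b)\rfloor$. At that node the coefficient of $m\nu^I$ is at most $Cb\nu^{-n}$. Thus, for large $I$, a large set with few unsatisfied checks can be more harmful than a small one.

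### B. The Exact Exponent

Consider a symmetric set with $r\ge3$, which is automatic for $d_v\ge4$. Define
$$w_0=1,\qquad w_i=r\mu^{i-1}\ \ (i\ge1),\qquad G_i=w_0+\dots+w_i .$$
Let $\theta$ solve
$$\sum_{i\ge0}\nu^{-i}G_i(\delta_i-1)=0,\qquad \delta_i=\min(2,\theta G_i). \tag{7}$$
The sum is continuous and strictly increasing on $0\le\theta\le2$, negative at $0$, and positive for $\theta\ge2$. So $\theta$ is unique and lies in $(0,2)$.

**Theorem 5.** *Let $\mathcal A$ be symmetric with $r\ge3$. As $m$ and $I$ both tend to infinity, in any manner,*
$$\frac{-\ln P_{\rm AS}}{m\nu^I}\longrightarrow\gamma=\frac b4\sum_{i\ge0}\nu^{-i}\delta_i^2 . \tag{8}$$
*The probability that $\sum_{v\in\mathcal A}L^I_v\le0$ has the same exponent.*

*Proof:* See Appendix C. ∎

An asymptotically optimal noise pattern reverses the channel means on $\mathcal A$ and lowers them by $\delta_im$ at depth $I-i$ of the deviation trees. Almost all of its energy lies far from the set. Linear dynamics would call for shifts proportional to $G_i$, and the satisfied checks truncate this profile at a full reversal, $\delta_i=2$. The proof also covers the polarity reversals at satisfied checks considered in [1], and shows that they do not lower the exponent.

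### C. Clipping

Let $t_*$ be the last iteration with $\kappa\nu^{t_*}\le\tau/2$, so that $t_*=\log_\nu(\tau/m)+O(1)$.

**Theorem 6.** *Consider the clipped decoder with $m\ge m_0$ and $\tau\ge K_{\mathcal A}m$, where $K_{\mathcal A}$ is a sufficiently large constant.*

*(i) The probability that some node of $\mathcal A$ is in error at some iteration $t\ge t_*$ is at most $e^{-c_{\mathcal A}\tau}$.*

*(ii) Suppose every node has at least two more satisfied than unsatisfied checks, which is automatic for even $d_v$. Then with probability at least $e^{-C_{\mathcal A}\tau}$, all nodes of $\mathcal A$ are in error at all iterations $t\ge t_*$.*

*Proof:* See Appendix D. ∎

For the $(8,8)$ set, the exponent in (3) grows like $\tau^{0.28}$. The true exponent is linear in $\tau$.

## V. Examples from Reed–Solomon-Based Codes

Table I evaluates (8) for three elementary symmetric types listed in [1], placed in tree-like surroundings with $d_v=6$. For the $(8,8)$ set we have $G_i=1,6,26,106,426,\dots$, and (7) becomes $125.128\,\theta=0.676$.

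**Table I. Exponents of symmetric sets with $d_v=6$.**

| $(a,b)$ | Gain | $\delta_0,\delta_1,\dots$ | $\gamma$ |
|---|---|---|---|
| $(8,8)$ | 4 | $0.005,\ 0.032,\ 0.140,\ 0.573,\ 2,\ 2,\dots$ | 0.0233 |
| $(10,10)$ | 4 | as above | 0.0291 |
| $(7,14)$ | 3 | $0.092,\ 0.458,\ 1.559,\ 2,\ 2,\dots$ | 0.657 |

The codes of [11], which include the IEEE 802.3an code, have many short cycles, and this can change the answer. In the full-length version, the variable nodes are the points of $\mathbb F_q^2$. The checks of block row $i$ are the lines of slope $s_i$, for distinct $s_1,\dots,s_{d_v}\in\mathbb F_q$.

**Theorem 7.** *Fix such a code with $d_v\ge7$. Let $\mathcal A$ be a set of $a$ nodes that is met an odd number of times by $b\ge2$ checks, all in one block row. Fix any $K>0$ and clip at $\tau=Km$. As $m\to\infty$, the set of nodes in error equals $\mathcal A$ at every iteration with probability at least $e^{-(a+o(1))m}$.*

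*Proof:* See Appendix E. ∎

Elementary symmetric sets of this kind exist whenever $q>d_v3^{\nu}$. Take all subset sums of vectors $\beta_i(1,s_i)$, $1\le i\le\nu$. Unwanted collinearities are described by at most $d_v3^\nu$ nontrivial linear equations in the $\beta_i$, so they can all be avoided. The result is a $(2^\nu,2^\nu)$ set with $k=1$.

In tree-like surroundings this set fails with probability at most $e^{-c_{\mathcal A}Km}$ for large $K$. Inside the code, no choice of $K$ raises the coefficient of $m$ above $a$.

## VI. Conclusion

The satisfied checks of an absorption set keep its messages from exceeding those of its surroundings. For elementary sets in tree-like surroundings, this limits the memory of the set to a half-life and replaces (2) and (3) by exponents of order $m\nu^I$ and $\tau$. We have found the leading constant only for symmetric sets at high SNR without clipping. The clipped constant remains open, as does the behavior of the actual IEEE 802.3an code at large clipping levels.

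## Appendix A. Proofs of Lemmas 1 and 2

We use Gaussian concentration [12, Theorem 5.5]: a $\Lambda$-Lipschitz function $F$ of independent Gaussians of variance $2m$ satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{ms^2\Lambda^2}$.

*Lemma 1.* Measure depth from the top of the subtree that produces the message. Consider the Euclidean norm of the gradient with respect to the channel values at one depth. By (1), its value at a check output is at most its largest value at the inputs. At a variable node, the squared norms from $\nu$ disjoint subtrees add. For $Z^t$, the norm at depth $j$ is therefore at most $\nu^{j/2}$, and it is zero for $j>t$. Hence
$$\|\nabla F\|^2\le\sum_j\nu^j\Big(\sum_{t\ge j}w_t\Big)^2=\sum_{t,t'}w_tw_{t'}N_{\min(t,t')}.$$

*Lemma 2.* By (1) and the variance bound, the inputs $X_j$ of a check at iteration $t$ satisfy
$$\big|\mathbb E(\boxplus_jX_j)-\mathrm{ms}(\mathbb EX_1,\mathbb EX_2,\dots)\big|\le C\sqrt{m\nu^t}. \tag{9}$$
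The largest bias $\beta_t$ of a variable message thus obeys $\beta_0=0$ and $\beta_{t+1}\le\nu(\beta_t+C\sqrt{m\nu^t})$. Together with (9), this proves (i).

For (ii), let $X^t$ be a variable message, $M_t=\mathbb EX^t$, and $B_t=\mathbb Ee^{-X^t/2}$. We use standard facts about the Bhattacharyya parameter $B_t$ [13]. It is at most $1$, is nonincreasing in $m$, tends to zero at $m_0$, and satisfies $B_{t+1}\le((d_c-1)B_t)^\nu$. Consequently $B_t\le e^{-c\nu^t}$ for large $t$, uniformly in $m\ge m_0$.

Jensen's inequality gives $M_t\ge-2\ln B_t\ge0$. So (9) yields $M_{t+1}=m+\nu M_t+O(\sqrt{m\nu^t})$. Hence $M_t/\nu^t$ converges to some $\kappa\le Cm$, with the stated error, and (9) extends the estimate to check outputs. The bound on $B_t$ gives $\kappa\ge c$, while (i) gives $\kappa\ge m-C\sqrt m$. Together these give $\kappa\ge cm$. ∎

## Appendix B. Proof of Theorem 4

Put $t_0=I-n$ and $\eta=\varepsilon/4$. Part (i) follows from Lemma 3 and (5).

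For (ii), choose $n_1$ with $p_{f,v}(n_1)\le\eta$ for all $f,v$. Draw channel values $\lambda'$ from the true law. For large $I$ they are $(t_0-n_1,\eta)$-typical with probability at least $1/2$, and we suppose they are. By Lemma 3, all messages into $\mathcal A$ at iteration $t_0$ are at least $(1-5\eta)\kappa\nu^{t_0}$.

Obtain $\lambda$ by negating $\lambda'$ on $\mathcal A$ and on the deviation trees down to depth $t_0$. For satisfied $f$, the process $Z_f$ is unchanged. For unsatisfied $f$, the message $Z^t_f$ is negated for $t\le t_0$. So all messages into $\mathcal A$ are negated up to iteration $t_0$, where they are now at most $(-1+5\eta)\kappa\nu^{t_0}$.

After $t_0$, an unsatisfied check sends at most $(1+\eta)\kappa\nu^t$, because one of its inputs is unchanged. A satisfied check sends at most $\max(x,-Z_f)+\ell$, because $Z_f>0$. The induction of Lemma 3, with the inequalities reversed and initial error $5\eta$, gives
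$$L^I_v\le d_v\kappa\nu^I\big(1-2p_v(n)+8\eta\big).$$
This is at most zero when $p_v(n)\ge1/2+\varepsilon$.

The law of $\lambda$ is the channel law with $a+bN_{t_0}$ means lowered by $2m$. By (6), the exponent is at most $2(m(a+bN_{t_0})+\ln2)$, which is at most $Cbm\nu^{t_0}$ for large $I$.

The last assertion follows from (i) with $n$ large and (ii) with $n=0$. ∎

## Appendix C. Proof of Theorem 5

Put $T=m\nu^I/(1-1/\nu)$. We will use the identities
$$G_{i+1}=\mu G_i+2,\qquad \Big(1-\frac1\nu\Big)\sum_i\nu^{-i}G_i=\sum_i\nu^{-i}w_i=\frac{d_v}k. \tag{10}$$
Since $P_{\rm AS}\le\Pr(\sum_vL^I_v\le0)$, it suffices to bound the first probability from below and the second from above.

### A. Lower Bound on the Probability

Take $\theta'>\theta$ and $\delta'_i=\min(2,\theta'G_i)$. Set the means to $-m$ on $\mathcal A$ and to $(1-\delta'_{I-j})m$ at depth $j\le I$ of the deviation trees.

First run min-sum on the means. They all lie in $[-m,m]$, so every message at iteration $t$ has magnitude at most $mN_t$. Messages from unshifted subtrees equal $mN_t$. Each check therefore passes its shifted input unchanged, both inside $\mathcal A$ and on the way towards it.

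The shift thus lowers each unsatisfied message at iteration $I-i$ by $m\nu^I\sum_{l=i}^I\nu^{-l}\delta'_l$. These messages enter each $L^I_v$ with total weight $kw_i$. The unshifted output is $(1+o(1))d_vT$. By (10), the shifted output is at most
$$-km\nu^I\Big(\sum_l\nu^{-l}G_l(\delta'_l-1)-o(1)\Big),$$
and the sum is positive.

Now restore the noise and the sum-product rule. Let $\xi$ be the maximum of $\ell$, of $|\lambda_v-\mathbb E\lambda_v|$ for $v\in\mathcal A$, and of $\nu^{-t}|Z^t_f-\bar Z^t_f|$ over all $f,t$. By Lemma 2(i) the normalized biases are $O(\sqrt m)$. By Lemma 1 the normalized standard deviations have sum $O(\sqrt m)$. So $\mathbb E\xi\le C_{\mathcal A}\sqrt m$.

Let $\nu^t\epsilon_t$ be the largest difference between a message into $\mathcal A$ at iteration $t$ and its noiseless min-sum value. By (1),
$$\epsilon_0\le2\xi,\qquad\epsilon_{t+1}\le\max(\xi,\epsilon_t)+2\xi\nu^{-t-1}.$$
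So $\epsilon_t\le4\xi$, and the outputs change by $o(m\nu^I)$ in probability. Under the shifted law, all nodes are therefore in error with probability tending to one. By (6),
$$-\ln P_{\rm AS}\le(1+o(1))\Big(am+\frac b4m\nu^I\sum_i\nu^{-i}\delta_i'^2\Big).$$
Letting $\theta'\downarrow\theta$ shows that the upper limit in (8) is at most $\gamma$.

### B. Upper Bound on the Probability

Let $n\ge1$ be the least index with $\theta G_n\ge2$. Define $\alpha\in(0,1]$ by $\theta(G_{n-1}+\alpha w_n)=2$.

*1) The cap.* Fix $\varepsilon>0$. We may assume
$$|Z^{I-n}_f|\le(\nu^{-n}+\varepsilon)T\ \text{ for all } f,\qquad|\lambda_v|\le\varepsilon T\ \text{ for } v\in\mathcal A. \tag{11}$$
To see this, bound each check output by the average magnitude of its inputs. This gives $|Z^t_f|\le\sum_u\omega_u|\lambda_u|$, where the weights at depth $j\le t$ sum to $\nu^j$ and are each at most $2^{-j}$. The right side has mean $(1+o(1))mN_t$ and squared Lipschitz constant at most $\sum_{j\le t}(\nu/2)^j=o(\nu^t)$. By Gaussian concentration, for every fixed $R$ the probability that (11) fails is eventually below $e^{-RT}$.

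*2) Reduction to linear forms.* For $0\le i\le n$ define the deficits
$$D_{f,i}=\nu^{-i}-Z_f^{I-i}/T,\qquad \Delta_{f,v,i}=\nu^{-i}-y^{I-i}_{f\to v}/T .$$
Lemma 2(i) gives $\mathbb ED_{f,i}=o(1)$. Under (11), the following bounds hold up to an additive $\varepsilon+o(1)$, where $u$ is the second node of a satisfied check $f$:
$$\Delta_{f,v,i}\le\begin{cases}
\max\big(D_{f,i},\ \sum_{f'\ne f}\Delta_{f',u,i+1}\big)& f\text{ satisfied},\ i<n,\\
2\nu^{-n}& f\text{ satisfied},\ i=n,\\
D_{f,i}& f\text{ unsatisfied},\ i<n,\\
2(1-\alpha)\nu^{-n}+\alpha D_{f,n}& f\text{ unsatisfied},\ i=n.
\end{cases}\tag{12}$$

A *policy* $\pi$ selects one entry of each maximum. Let $\pi_0$ be the policy that always selects the second. Unrolling (12) under $\pi$ turns $\sum_{f,v}\Delta_{f,v,0}$ into an affine form
$$F_\pi(D)=H_\pi+\sum_{f,i}w^\pi_{f,i}D_{f,i},\qquad w^\pi_{f,i}\ge0 .$$
If $\sum_vL^I_v\le0$ and (11) holds, then $F_\pi\ge ad_v-C_{\mathcal A}\varepsilon$ for one of the finitely many policies.

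In the unrolling, each satisfied message at level $i$ has weight at most $\mu^i\le w_i$, and each unsatisfied message has weight at most $w_i$. A satisfied check carries two messages. So, entrywise,
$$w^\pi_f\le\tilde w:=(w_0,\dots,w_{n-1},\alpha w_n)\quad\text{for unsatisfied } f,$$
$$w^\pi_f\le\hat w:=(2w_0,\dots,2w_{n-1},0)\quad\text{for satisfied } f.$$
Under $\pi_0$ these vectors equal $\tilde w$ and $0$, respectively.

Write $\langle w,w'\rangle=\sum_{i,j}w_iw'_j\nu^{-\max(i,j)}$ and $s=\theta/2$. Apply the Chernoff bound with parameter $sT$, using Lemma 1, independence, and $mN_{I-i}\le T\nu^{-i}$. This gives
$$\Pr(F_\pi\ge ad_v-C_{\mathcal A}\varepsilon)\le\exp\big(-sT[ad_v-V_\pi-C_{\mathcal A}\varepsilon-o(1)]\big), \tag{13}$$
where $V_\pi=H_\pi+s\sum_f\langle w^\pi_f,w^\pi_f\rangle$.

*3) The policy $\pi_0$ maximizes $V_\pi$.* Replace one argument of each $\langle w^\pi_f,w^\pi_f\rangle$ by its upper bound $\tilde w$ or $\hat w$. This gives $V_\pi\le F_\pi(D^*)$, with equality for $\pi_0$. Here $D^*_{f,i}$ equals $\nu^{-i}\zeta_i$ for unsatisfied $f$ and $\nu^{-i}\sigma_i$ for satisfied $f$, where
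$$\zeta_i=\frac\theta2\sum_{j\le n}\tilde w_j\nu^{i-\max(i,j)},\qquad\sigma_i=\theta\sum_{j<n}w_j\nu^{i-\max(i,j)} .$$
Note that $\zeta_i\ge\sigma_i/2$ and $\zeta_n=1$.

It remains to show that $\pi_0$ selects the larger entry of every maximum at $D^*$. Let $\nu^{-i}U_i$ be the second entry at level $i$ under $\pi_0$. We show $U_i\ge\sigma_i$ by downward induction.

By (10), $\theta w_n\ge\theta G_n/2\ge1$. Hence
$$U_{n-1}=2-\alpha k/\nu\ \ge\ 2-\alpha\theta w_n=\sigma_{n-1}.$$
For $i\le n-2$ we have $\sigma_{i+1}\ge\theta G_{i+1}\ge2\theta G_i$, so
$$\nu\sigma_i=(\nu-1)\theta G_i+\sigma_{i+1}\le\frac{\nu+1}2\sigma_{i+1}\le\Big(\mu+\frac k2\Big)\sigma_{i+1}\le\mu U_{i+1}+k\zeta_{i+1}=\nu U_i .$$
Thus $V_\pi\le V_{\pi_0}$ for all $\pi$.

*4) Evaluation.* The partial sums of $\theta\tilde w$ are the $\delta_l$, and $\nu^{-i}=(1-1/\nu)\sum_{l\ge i}\nu^{-l}$. With $d_i=(1-1/\nu)\sum_{l\ge i}\nu^{-l}\delta_l$, it follows that
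$$\theta\langle\tilde w,\tilde w\rangle=\sum_{i\le n}\tilde w_id_i,\qquad\theta^2\langle\tilde w,\tilde w\rangle=\Big(1-\frac1\nu\Big)\sum_l\nu^{-l}\delta_l^2 .$$
Since $d_i=2\nu^{-i}$ for $i\ge n$,
$$H_{\pi_0}=2\nu^{-n}\big(ar\mu^n+b(1-\alpha)w_n\big)=b\sum_{i>n}w_id_i+b(1-\alpha)w_nd_n .$$
By (7) and (10),
$$H_{\pi_0}+b\theta\langle\tilde w,\tilde w\rangle=b\sum_{i\ge0}w_id_i=b\Big(1-\frac1\nu\Big)\sum_l\nu^{-l}G_l\delta_l=ad_v .$$
Therefore $sT(ad_v-V_{\pi_0})=\frac b4\theta^2\langle\tilde w,\tilde w\rangle T=\gamma m\nu^I$. Sum (13) over the policies and let $\varepsilon\to0$. ∎

## Appendix D. Proof of Theorem 6

Call an event *likely* if it fails with probability at most $e^{-c_{\mathcal A}\tau}$. Put $\rho_0=\tau/(4\nu)$. For any bounded number of nodes, $|\lambda|+\ell\le\rho_0/2$ is likely. Such a node has the following *growth property*: if its $\nu$ inputs are at least $\rho\ge\rho_0$, its output is at least $3\rho/2+\ell$.

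*1) Before saturation.* At most $C_{\mathcal A}(\tau/m)^C$ tree messages affect $\mathcal A$ up to iteration $t_*$. By Lemmas 1 and 2, each of these and each $Z^t_f$ exceeds $\tau$ in magnitude with probability at most $2e^{-c\tau}$. By (4), it is likely that clipping has no effect on $\mathcal A$ up to $t_*$.

Take $\eta=1/20$ and choose $n_1$ with all $p_{f,v}(n_1)\le\eta$. By (5) and Lemma 3 with $t_0=t_*-n_1$, it is likely that all messages into $\mathcal A$ at iteration $t_*$ are at least $\frac34\kappa\nu^{t_*}\ge\rho_0$.

In the same way, any given tree check is likely to send at least $\rho_0$ at iteration $t_*$. Fix $J$ with $(3/2)^J\ge4\nu$. By the growth property on $J$ levels, it is also likely to send $\tau$ at iteration $t_*+J$.

*2) Persistence.* We use an exponential moment recursion similar to that of [8], applied to a running maximum. Let $(\rho,t_1)$ be $(\rho_0,t_*)$ or $(\tau,t_*+J)$. For a tree check output $y^t$, put
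$$R^t=\max_{t_1\le t'\le t}(\rho-y^{t'})_+\le2\tau .$$
Step 1 gives $\Pr(R^{t_1}>0)\le e^{-c_1\tau}$ for some $c_1>0$. Index the children of the check by $j$ and their input checks by $i$. By (1),
$$R^{t+1}\le\max\Big(R^{t_1},\ \max_j\Big[\sum_{i=1}^\nu R^t_{ji}-(\nu-1)\rho-\lambda_j+\ell\Big]\Big).$$

Take $s=\min(1,c_1/4)$ and $\phi_t=\mathbb Ee^{sR^t}$. Since $\mathbb Ee^{-s\lambda}\le1$, independence gives
$$\phi_{t_1}\le1+e^{-c_1\tau/2},\qquad\phi_{t+1}\le\phi_{t_1}+d_c^2\,\phi_t^\nu\, e^{-s\rho}.$$
For large $\tau$, induction shows $\phi_t\le2$ for all $t$, and hence $\mathbb Ee^{sR^\infty}\le2$.

After $t_1$, a variable message in a tree is always at least $\lambda+\nu\rho-\sum_iR^\infty_i$. By Markov's inequality, the probability that it ever falls below $\rho+2\ell$ is at most $Ce^{-s\rho}$. So it is likely that, for every check $f$ of $\mathcal A$,
$$Z^t_f\ge\rho_0+\ell\quad(t>t_*),\qquad Z^t_f\ge\tau+\ell\quad(t>t_*+J). \tag{14}$$

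By the growth property, all messages into $\mathcal A$ then stay at least $\rho_0$ from $t_*$ on. This proves (i). They also equal $\tau$ from $t_2=t_*+2J$ on.

*3) Trapping.* Let $\lambda'$ satisfy the likely events above, and also $\lambda'_v\ge\ell$ on $\mathcal A$. This has probability at least $c_{\mathcal A}$. Negate $\lambda'$ on $\mathcal A$ and on the deviation trees down to depth $t_2$. As in Appendix B, all nodes of $\mathcal A$ are then in error for $t_*\le t\le t_2$, and all messages into $\mathcal A$ equal $-\tau$ at $t_2$.

Suppose the satisfied checks send $-\tau$ at some iteration $t\ge t_2$. The unsatisfied checks send at most $\tau$. By the hypothesis of (ii), every output is negative and every message to a satisfied check is at most $-\tau-\ell$. Since (14) still holds at satisfied checks, they send $-\tau$ again. So the set stays in error forever.

By (6), the exponent is at most $C_{\mathcal A}(m(a+bN_{t_2})+\ln2)\le C_{\mathcal A}\tau$. ∎

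## Appendix E. Proof of Theorem 7

Call the $b$ odd checks unsatisfied. Shift the means on $\mathcal A$ to $-m$. By (6), it suffices to show that the event then has probability tending to one.

Negate the channel values of $\mathcal A$ and all messages on its edges. In these coordinates all means are $m$, the unsatisfied checks negate their outputs, and we must show that every $L^t_v$ is positive.

Let $W$ be the set of points on the $b$ parallel unsatisfied lines. A node of $W$ has exactly one unsatisfied check. Each of its other checks meets all $b$ lines, and so contains a second node of $W$.

First run min-sum with all channel values equal to $1$ and clipping level $K$, and write $\bar x=\min(x,K)$. We claim that each node of $W$ sends $x_t$ to its satisfied checks and $z_t$ to its unsatisfied check, and that all other nodes send at least $x_t$. Here $x_0=z_0=1$ and
$$x_{t+1}=1+(\nu-1)\bar x_t-\bar z_t,\qquad z_{t+1}=1+\nu\bar x_t .$$
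The claim follows by induction, together with $0<x_t\le z_t\le2x_t$. Indeed, every satisfied check sends at least $\bar x_t$, and exactly $\bar x_t$ to nodes of $W$. Since $\nu\ge6$,
$$x_{t+1}\ge1+(\nu-3)\bar x_t\ge1+\nu\bar x_t/2\ge z_{t+1}/2 .$$
So all outputs are at least $1$, and after finitely many iterations all variable messages are at least $K+1$.

As $m\to\infty$, the true messages divided by $m$ converge in probability to these values over any fixed number of iterations, by (1). With probability tending to one, the outputs are therefore positive until all variable messages exceed $\tau+\ell$, and all channel values exceed $\ell$. From then on, satisfied checks send $\tau$ and unsatisfied checks send $-\tau$. Every variable message is again at least $\ell+(\nu-2)\tau$, so this state persists with positive outputs. ∎

For $d_v=6$ and large $K$, the same recursion gives $x_t=1,4,11,24,41,44,-29$. The argument therefore does not extend to the column weight of the IEEE 802.3an code.

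## References

[1] C. Schlegel and S. Zhang, "On the dynamics of the error floor behavior in (regular) LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010. Equation numbers refer to arXiv:0902.1786.

[2] J. Sun, "Studies on graph-based coding systems," Ph.D. dissertation, Ohio State University, 2004.

[3] S. Zhang and C. Schlegel, "Controlling the error floor in LDPC decoding," *IEEE Trans. Commun.*, vol. 61, no. 9, 2013.

[4] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

[5] X. Zhang and P. H. Siegel, "Quantized iterative message passing decoders with low error floor for LDPC codes," arXiv:1212.6465.

[6] A. Tomasoni, S. Bellini, and M. Ferrari, "Thresholds of absorbing sets in low-density-parity-check codes," arXiv:1401.8168.

[7] M. Lentmaier, D. V. Truhachev, K. S. Zigangirov, and D. J. Costello, "An analysis of the block error probability performance of iterative decoding," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

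[8] S. Kudekar, T. Richardson, and A. Iyengar, "The effect of saturation on belief propagation decoding of LDPC codes," arXiv:1403.3678.

[9] S. K. Chilappagari, M. Chertkov, M. G. Stepanov, and B. Vasić, "Instanton-based techniques for analysis and reduction of error floors of LDPC codes," arXiv:0903.1624.

[10] N. Wiberg, "Codes and decoding on general graphs," Ph.D. dissertation, Linköping University, 1996.

[11] I. Djurdjevic, J. Xu, K. Abdel-Ghaffar, and S. Lin, "A class of low-density parity-check codes constructed based on Reed–Solomon codes with two information symbols," *IEEE Commun. Lett.*, vol. 7, no. 7, 2003.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[13] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.
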